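# Universal robustification beyond $n^{1/4}$ outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Quantile-of-Estimators of Passeggeri and Reid, computed from $k$ blocks, keeps its Gaussian limit under $o(\sqrt k)$ arbitrary outliers. For a typical root-$n$ estimator this means $o(n^{1/4})$ outliers and a variance inflated by $\pi/2$. We construct a trimmed version that remains asymptotically normal under $o(k)$ outliers, which doubles the exponent. One further condition is required. It is automatic in the earlier range, and when the original hypothesis holds locally uniformly, no estimator can succeed without it. The asymptotic covariance never exceeds the earlier one. If the initial estimator is asymptotically linear, the procedure recovers, to first order, its value on the uncontaminated sample. For $U$-statistics and smooth functions of means we obtain the exact contamination threshold, which can be as large as $o(\sqrt n)$.

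**Keywords:** quantile, adversarial contamination, asymptotic normality, efficiency, trimming, $U$-statistic

## 1 Introduction

This paper studies how many observations an adversary may alter before the limit distribution of an estimator can no longer be protected. The initial estimator is arbitrary, and we use it only by evaluating it on subsamples.

Passeggeri and Reid (2022) split the $n$ observations into $k$ blocks and take a quantile of the block estimates. They call this the Quantile-of-Estimators (QoE). With $k\asymp n^\beta$ blocks and $O(n^\gamma)$ outliers, their Theorem 3.9 gives asymptotic normality when
$$2\gamma<\beta<\beta^*,$$
where $\beta^*$ measures the speed at which the initial estimator approaches its limit law. A Berry–Esseen bound of the usual order gives $\beta^*=1/2$, and hence $\gamma<1/4$. Both restrictions already appear for the sample mean. Sending $\sqrt k$ block means to infinity moves their median by order $n^{-1/2}$, and skewness biases that median by order $k/n$.

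We take the quantile over all subsamples of size $n/k$ and trim observations by a min–max rule. Theorem 3.3 gives asymptotic normality of this estimator when
$$\gamma<\beta<\beta^*.$$
As in the earlier theorem, the initial estimator may be nonlinear, with any rate and a non-Gaussian limit. We add one condition, which concerns only clean i.i.d. samples. It holds automatically when $2\gamma<\beta$. Theorem 3.7 shows that, if the original hypothesis holds locally uniformly, the condition is necessary for any estimator to have a locally uniform limit that is unaffected by contamination. For asymptotically linear estimators the factor $\pi/2$ in the variance also disappears. For example, least squares with Gaussian covariates and errors keeps its classical limit law under $o(\sqrt n/\log n)$ outliers.

There is substantial earlier work on merging block estimates. Minsker (2019) relates such procedures to rates of normal approximation and considers quantiles over all subsamples. Minsker (2022, 2023) shows that overlapping blocks restore the efficiency of the median of means, and Minsker (2020) proves asymptotic normality of robust risk minimizers. Lower bounds for the median of means under contamination are given by de Juan and Mazuelas (2025). For the mean itself, optimal error bounds and Gaussian approximations under contamination are known for the trimmed mean (Lugosi and Mendelson, 2021; Resende, 2024; Oliveira et al., 2025). Our contribution concerns general estimators.

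The min–max rule follows the resilience principle of Steinhardt et al. (2018): a statistic that changes little under deletions can be estimated robustly. Extremes over large subsets are also used in private evaluation of black-box functions (Linder et al., 2025). Our necessity argument is a modulus-of-continuity argument in the sense of Donoho and Liu (1988).

The main difficulty is to show that deleting observations after seeing the sample is hardly more harmful than trimming the population beforehand. Blanc and Valiant (2024) prove a general equivalence of this kind for subsamples of size $m$, at accuracy $\eta$, when $n\gtrsim m^4/\eta^4$. Sampling theorems for dense optimization problems of fixed order give error $n^{-1/2}$ (Bei and Wu, 2026; Bender and Krauthgamer, 2026). We need to allow $m\gg\sqrt n$, and we need an error smaller than the sampling fluctuation itself. Theorem 4.1 provides this. Its proof shares two ideas with that of Bender and Krauthgamer, namely comparison of linearized problems and symmetrization over a data-dependent class. The new steps handle the growing order and exploit the small number of deletions.

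Section 2 defines the estimator. Section 3 contains the main results and examples, and Section 4 the deletion inequality. All proofs are in the Appendix. The general estimator needs an upper bound on the number of outliers, and its direct computation takes exponential time. Section 3.4 gives a fast substitute for smooth initial estimators. We do not treat geometric quantiles.

## 2 Trimmed quantiles

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ on a space $\mathcal S$ whose $\sigma$-field is countably generated. We write $\mu g=\int g\,d\mu$, $\mu^j$ for a product measure, and $[n]=\{1,\dots,n\}$. An *$l$-contamination* of $X$ is any random $\tilde X\in\mathcal S^n$ that differs from $X$ in at most $l$ places. The places and the new values may depend on $X$ and on further randomness.

The initial estimator is a sequence of measurable maps $Z_m:\mathcal S^m\to\mathbb R^d$. Fix $\alpha\in(0,1)^d$ and a subsample size $m$. For $x\in\mathcal S^n$ and $B\subset[n]$, let $q_{B,i}(x)$ be the smallest $z$ such that $Z_{m,i}(x_{j_1},\dots,x_{j_m})\le z$ for at least a fraction $\alpha_i$ of the ordered $m$-tuples of distinct indices in $B$. The *trimmed QoE estimator* $T_n$ has components
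$$T_{n,i}(x)=\min_{\substack{A\subset[n]\\|A|=l}}\ \max_{\substack{A'\subset[n]\setminus A\\|A'|=l}}\ q_{[n]\setminus(A\cup A'),\,i}(x).\tag{1}$$
If $q_{B,i}$ is replaced by an average over $B$, then (1) is the ordinary trimmed mean.

**Lemma 2.1.** *If $\tilde x$ and $x$ differ in at most $l$ places, then*
$$\min_{|B|=n-2l}q_{B,i}(x)\le T_{n,i}(\tilde x)\le\max_{|B|=n-2l}q_{B,i}(x).$$
*The same holds with averages in place of quantiles.*

The population counterpart of deletion is the set of *trimmings* of $P$,
$$\mathcal Q(\varepsilon)=\{Q\text{ a probability measure}:\ Q\le P/(1-\varepsilon)\}.$$
This set is convex, and it contains $P(\cdot\mid E)$ whenever $P(E)\ge1-\varepsilon$. Each of its elements is within $\varepsilon$ of $P$ in total variation.

## 3 Robustness of the trimmed QoE estimator

Throughout this section $m=m_n$, $k=n/m$ and $l=l_n$ tend to infinity. A bounded number of outliers is covered by letting $l$ grow slowly. We put $\mathcal Q_n=\mathcal Q(2l/n)$.

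### 3.1 Component-wise quantile

**Assumption 3.1** (Asymptotic distribution). *We have $a_n(Z_n-\theta_0)\stackrel d\to Y$ for some $a_n\to\infty$. The distribution function $F_i$ of $Y_i$ has a density $f_i$ that is continuous and positive at $\xi_i=F_i^{-1}(\alpha_i)$. For every $i$ and $y\in\mathbb R$, the distribution function $F_{m,i}$ of $a_m(Z_{m,i}-\theta_{0,i})$ satisfies*
$$\sqrt k\,(F_{m,i}-F_i)(\xi_i+y/\sqrt k)\to0.$$

This is the hypothesis of Passeggeri and Reid. The last display is what their proof takes from the restriction $\beta<\beta^*$. Define $\rho_n=a_m\sqrt k$, $\theta_n=\theta_0+\xi/a_m$ and
$$G_{n,i}(Q,y)=\sqrt k\,\{Q^m(Z_{m,i}\le\theta_{n,i}+y/\rho_n)-\alpha_i\}.$$
Assumption 3.1 gives $G_{n,i}(P,y)\to f_i(\xi_i)y$. In the usual case $a_n=\sqrt n$ and $\xi=0$, so that $\rho_n=\sqrt n$ and $\theta_n=\theta_0$.

**Assumption 3.2** (Insensitivity to trimming). *For every $i$ and $y$,*
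$$\sup_{Q\in\mathcal Q_n}|G_{n,i}(Q,y)-G_{n,i}(P,y)|\to0.$$

For $Q\in\mathcal Q_n$, the total variation distance between $Q^m$ and $P^m$ is at most $2l/k$. The supremum is therefore at most $2l/\sqrt k$, and Assumption 3.2 always holds when $l=o(\sqrt k)$.

Let $g^{i,y}$ be the average of $\mathbf 1\{Z_{m,i}\le\theta_{n,i}+y/\rho_n\}$ over the permutations of its $m$ arguments. Set
$$\psi_{n,i}(x)=-\frac{\sqrt m}{f_i(\xi_i)}\big\{\mathbb E g^{i,0}(x,X_2,\dots,X_m)-P^mg^{i,0}\big\},\qquad\Sigma_n=\operatorname{Cov}\psi_n(X_1).$$
The limiting covariance $\Sigma_\alpha$ of the original QoE estimator is the covariance matrix of $(\mathbf 1\{Y_i\le\xi_i\}/f_i(\xi_i))_{i\le d}$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold, and let $l=o(k)$. Then, uniformly over $l$-contaminations,*
$$\rho_n\big(T_n(\tilde X)-\theta_n\big)=\frac1{\sqrt n}\sum_{j=1}^n\psi_n(X_j)+o_p(1).\tag{2}$$
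*Moreover:*

*(i) The sequence $\Sigma_n$ is bounded, and the bounded Lipschitz distance between the law of (2) and $N(0,\Sigma_n)$ tends to zero. Every limit point $\Sigma$ of $\Sigma_n$ satisfies $\Sigma\preceq\Sigma_\alpha$.*

*(ii) If $\liminf l/\sqrt k>0$, every limit point satisfies $\Sigma_{ii}\le\phi(\Phi^{-1}(\alpha_i))^2/f_i(\xi_i)^2$. When $Y_i$ is normal, this bound equals $\operatorname{Var}Y_i$.*

*(iii) Suppose that $a_n=\sqrt n$ and $\sqrt n(Z_n-\theta_0)=n^{-1/2}\sum_j\psi(X_j)+o_p(1)$, with $P\psi=0$ and $P|\psi|^2<\infty$. Then $\psi_n\to\psi$ in $L^2(P)$. In particular, if every $\alpha_i=1/2$, then*
$$\sqrt n\,\big(T_n(\tilde X)-Z_n(X)\big)\stackrel p\to0.$$

For $l\asymp n^\gamma$ and $k\asymp n^\beta$, the requirement $l=o(k)$ is $\beta>\gamma$. Part (ii) says that beyond the earlier range no asymptotically normal estimator loses efficiency in any coordinate, even if it is not asymptotically linear. Outside case (iii) we do not claim that $\Sigma_n$ converges or stays nonsingular.

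**Remark 3.4.** The proof shows that computing $T_{n,i}$ at level $\alpha_i+x/\sqrt k$ adds $x/f_i(\xi_i)$ to the $i$th component of (2). In case (iii), the levels $\frac12\pm z/\sqrt{2\pi k}$ therefore give the endpoints $Z_{n,i}(X)\pm z\sqrt{P\psi_i^2/n}$, up to $o_p(n^{-1/2})$. Thus the clean Wald interval is recovered without estimating a variance.

### 3.2 Necessity of the trimming condition

Suppose that the parameter $\theta(Q)$ is defined for $Q\in\mathcal Q_n$, with $\theta(P)=\theta_0$. The next assumption is the locally uniform version of Assumption 3.1.

**Assumption 3.5.** *Assumption 3.1 holds with $\xi=0$, and for every $i$ and $y$,*
$$\sup_{Q\in\mathcal Q_n}\Big|\sqrt k\,\{Q^m(Z_{m,i}\le\theta_i(Q)+y/\rho_n)-\alpha_i\}-f_i(0)y\Big|\to0.$$

**Definition 3.6.** A sequence of estimators $\hat T_n$ is *$l$-stable* if there is a probability law $\mathcal L$ on $\mathbb R^d$ such that $\rho_n(\hat T_n(\tilde X)-\theta(Q_n))\stackrel d\to\mathcal L$ whenever $Q_n\in\mathcal Q_n$ and $\tilde X$ is an $l$-contamination of an i.i.d. sample from $Q_n$.

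The estimator $\hat T_n$ need not be built from $Z_m$, and $\mathcal L$ need not be Gaussian.

**Theorem 3.7.** *Let Assumption 3.5 hold, and let $l=o(k)$. Then Assumption 3.2 is equivalent to*
$$\rho_n\sup_{Q\in\mathcal Q_n}|\theta(Q)-\theta_0|\to0.\tag{3}$$
*If any $l$-stable estimator exists, then (3) holds, and so Theorem 3.3 applies with the same $l$.*

**Remark 3.8.** Conversely, suppose that Assumption 3.5 and (3) hold with $4l$ in place of $l$, and that $\Sigma_n$ converges. Then (1), computed with $4l$, is $l$-stable. Indeed, samples from $Q_n$ and $P$ can be coupled to differ in at most $3l$ places with probability tending to one.

### 3.3 Explicit thresholds

The usual conditions for a Berry–Esseen bound are imposed at $P$ only. They nevertheless imply Assumption 3.5.

**Assumption 3.9.** *There is a function $\psi$ with $P\psi=0$, $P|\psi|^3<\infty$ and $P\psi_i^2>0$ for all $i$, and there are numbers $\delta_m\ge m^{-1/2}$ with $\delta_m\to0$, such that the following holds for every $m$. There are functions $\Delta,\Delta_1,\dots,\Delta_m$ of $X_1,\dots,X_m$, with $\Delta_j$ not depending on $X_j$, for which*
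$$\mathbb E|\Delta|^2\le\delta_m^2,\qquad\mathbb E|\Delta-\Delta_j|^2\le\delta_m^2/m,\qquad\mathbb P(|R_m|>\delta_m)\le\delta_m,$$
*where $R_m=\sqrt m(Z_m-\theta_0)-m^{-1/2}\sum_{j\le m}\psi(X_j)-\Delta$.*

For the rest of Section 3, let $a_n=\sqrt n$, $\alpha_i=1/2$ and $\omega(\varepsilon)=\sup_{Q\in\mathcal Q(\varepsilon)}|Q\psi|$.

**Proposition 3.10.** *Let Assumption 3.9 hold, with $l=o(k)$ and $\sqrt k\,\delta_m\to0$. Then Assumption 3.5 holds for $\theta(Q)=\theta_0+Q\psi$. If also*
$$\sqrt n\,\omega(2l/n)\to0,\tag{4}$$
*then $\sqrt n(T_n(\tilde X)-Z_n(X))\stackrel p\to0$ and $\sqrt n(T_n(\tilde X)-\theta_0)\stackrel d\to N(0,P\psi\psi^\top)$.*

**Corollary 3.11.** *Let Assumption 3.9 hold with $\delta_m=O(m^{-1/2})$. Let $l=o(\sqrt n)$ and $m=\lceil n^{3/4}l^{-1/2}\rceil$. Then (4) implies the two limits in Proposition 3.10. If the parameter satisfies*
$$\sup_{Q\in\mathcal Q(\varepsilon)}|\theta(Q)-\theta_0-Q\psi|=O(\varepsilon)\qquad(\varepsilon\to0),\tag{5}$$
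*then (4) is also necessary for an $l$-stable estimator to exist. Condition (4) holds in the following cases.*

| Influence function | Number of outliers |
|---|---|
| $P\lvert\psi\rvert^p<\infty$, $p\ge3$ | $O(n^{(p-2)/(2p-2)})$ |
| $P\exp(c\lvert\psi\rvert^b)<\infty$, $b,c>0$ | $o(\sqrt n/(\log n)^{1/b})$ |
| $\psi$ bounded | $o(\sqrt n)$ |

The restriction $l=o(\sqrt n)$ is the classical one. In regular problems, contamination of order $\sqrt n$ causes a first-order bias (Rieder, 1994).

**Example 3.12** ($U$-statistics). Let $Z_m$ be a nondegenerate $U$-statistic of fixed order $r$, with a square-integrable kernel and $P|\psi|^3<\infty$. Let $\Delta$ be $\sqrt m$ times the sum of its Hoeffding components of degree at least two, and let $\Delta_j=\mathbb E[\Delta\mid X_i,\ i\ne j]$. Then $R_m=0$ and $\mathbb E|\Delta|^2=O(1/m)$. Orthogonality and symmetry give $\mathbb E|\Delta-\Delta_j|^2\le(r/m)\mathbb E|\Delta|^2$. For $Q\in\mathcal Q(\varepsilon)$ we have $\chi^2(Q,P)\le\varepsilon/(1-\varepsilon)$, so the Cauchy–Schwarz inequality applied to the same components gives (5). Hence (4) is the exact threshold in the range $l=o(\sqrt n)$.

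**Example 3.13** (Smooth functions of means and linear regression). Let $Z_m=H(\bar V_m)$, where $V_j=V(X_j)$ has mean $\mu$ and four finite moments. Suppose that $H$ is $C^2$ near $\mu$ and that $\psi=DH(\mu)(V-\mu)$ has nondegenerate components. Modify $H$ away from $\mu$ so that its second derivative is bounded, and let $\kappa$ be the resulting first-order Taylor remainder at $\mu$. Then $\kappa(0)=0$ and
$$|\kappa(v+w)-\kappa(v)|\le C|w|(|v|+|w|).$$
Take $\Delta=\sqrt m\,\kappa(\bar V_m-\mu)$, and obtain $\Delta_j$ by replacing $V_j$ with $\mu$. Assumption 3.9 holds with $\delta_m=O(m^{-1/2})$, and $\mathbb P(R_m\ne0)=O(m^{-2})$. Condition (5) follows from $|QV-\mu|^2=O(\varepsilon)$.

This covers correlations and maximum likelihood in regular exponential families. It also covers least squares, with $V=(xx^\top,xy)$ and nonsingular $\mathbb E[xx^\top]$. There the classical limit survives $O(n^{1/3})$ outliers under the stated moments, $o(\sqrt n/\log n)$ for sub-Gaussian data, and $o(\sqrt n)$ for bounded data.

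**Example 3.14** (Bahadur representations). Suppose that Assumption 3.9 holds with $\Delta=0$ and $\delta_m=m^{-1/4+o(1)}$, which is the typical order for quantile estimators. If $P|\psi|^4<\infty$, Proposition 3.10 allows every $\gamma<1/3$.

**Example 3.15** (A nonlinear estimator). Let $X_1\in\mathbb R^3$ be bounded, with nonsingular covariance and all three means equal to $\theta_0$. Let $Z_m$ be the middle one of the three sample means. This estimator is not asymptotically linear.

The set $\{x:\operatorname{med}(x)\le z\}$ is a disjoint union of four orthants. The Berry–Esseen bound for convex sets (Bentkus, 2003) therefore gives, uniformly in $z$ and $Q\in\mathcal Q_n$,
$$Q^m\big(\sqrt m(Z_m-\theta_0)\le z\big)=\mathbb P\big(\operatorname{med}(N_Q+b_Q)\le z\big)+O(m^{-1/2}),$$
where $N_Q\sim N(0,\operatorname{Cov}_QX_1)$ and $|b_Q|=O(\sqrt m\,l/n)$. The median is Lipschitz. The density of $\operatorname{med}(N_Q)$ is symmetric, positive, and jointly continuous in its argument and the covariance. Hence Assumptions 3.1 and 3.2 hold when $l=o(k)$ and $k=o(\sqrt n)$. Theorem 3.3 thus covers every $l=o(\sqrt n)$.

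### 3.4 A fast version for smooth estimators

Examples 3.12 and 3.13 also admit a one-step construction in the spirit of Bickel (1975), based on Tukey's sensitivity curve. Permute the contaminated observations at random, independently of $(X,\tilde X)$. For $j>m$ let $y_j=mZ_m(\tilde X_1,\dots,\tilde X_{m-1},\tilde X_j)$. Let $\bar y_{\rm trim}$ be the component-wise mean of these values after the $l$ largest and the $l$ smallest are removed. Define
$$T_n'=Z_m(\tilde X_{m+1},\dots,\tilde X_{2m})-\frac1m\sum_{j=m+1}^{2m}y_j+\bar y_{\rm trim}.$$
This requires at most $n$ evaluations of $Z_m$, followed by sorting.

**Proposition 3.16.** *Assume the conditions of Proposition 3.10, including (4), and suppose that $\mathbb P(R_m\ne0)=O(m^{-2})$. Then $\sqrt n(T_n'-Z_n(X))\stackrel p\to0$.*

## 4 Stability of $U$-statistics under deletion

This section contains the inequality on which Theorem 3.3 rests. For a symmetric measurable $g:\mathcal S^m\to[0,1]$, let $U_B(g)$ be the average of $g(X_S)$ over the $m$-subsets $S$ of $B$. We use the Hoeffding decomposition (van der Vaart, 1998, Chapters 11–12),
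$$g(x)=\sum_{J\subset[m]}g_{|J|}(x_J),\qquad g_r(x_1,\dots,x_r)=\big[(\delta_{x_1}-P)\otimes\dots\otimes(\delta_{x_r}-P)\otimes P^{m-r}\big]g.$$
Each $g_r$ integrates to zero under $P$ in each variable, and $|g_r|\le2^r$. The terms are orthogonal, so with $\sigma_r^2=P^rg_r^2$,
$$\sum_{r=1}^m\binom mr\sigma_r^2=\operatorname{Var}g(X_1,\dots,X_m).\tag{6}$$
Identity (6) holds for every square-integrable symmetric kernel.

**Theorem 4.1.** *Let $m,s\ge1$ be integers with $10ms\le n$, and let $g:\mathcal S^m\to[0,1]$ be symmetric and measurable. Put*
$$L=P^mg+\frac mn\sum_{j=1}^ng_1(X_j),\qquad\Omega=\sup_{Q\in\mathcal Q(s/n)}|Q^mg-P^mg|.$$
*Then, for an absolute constant $C$,*
$$\mathbb E\Big(\max_{|B|=n-s}|U_B(g)-L|-\Omega\Big)_+\le C\,\frac{m\sqrt s}{n}.$$

Counting the subsamples that meet the deleted set gives a bound of order $ms/n$, which leads to the restriction $l=o(\sqrt k)$. Theorem 4.1 replaces $s$ by $\sqrt s$ once the population effect $\Omega$ is subtracted. Its proof uses the following lemma, in which $\tau(v)$ denotes the sum of the $s$ largest coordinates of $v\in\mathbb R^n$.

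**Lemma 4.2.** *Let $1\le s\le n$, let $\mathcal V\subset[-b,b]^{2n}$ be nonempty, and let $w(\mathcal V)=\mathbb E\sup_{v\in\mathcal V}\langle\zeta,v\rangle$ for a standard Gaussian vector $\zeta$. Independently for each $i\le n$, exchange coordinates $i$ and $n+i$ with probability $1/2$. Let $v^+,v^-\in\mathbb R^n$ be the resulting halves of $v$. Then, for an absolute constant $C$,*
$$\mathbb E\sup_{v\in\mathcal V}\big(\tau(v^+)-\tau(v^-)\big)_+\le C\big(w(\mathcal V)+b\sqrt s\big).$$

## 5 Appendix

### Proofs of Section 2

*Proof of Lemma 2.1.* Let $O$ be the set of places where $x$ and $\tilde x$ differ. For the upper bound, choose $A\supset O$ in (1). For the lower bound, given any $A$, choose $A'\supset O\setminus A$. In both cases the retained set avoids $O$. ∎

### Proofs of Section 3.1

*Proof of Theorem 3.3.* Fix a coordinate and drop its index. Write $f=f(\xi)$, let $u$ be the first Hoeffding projection of $g^0$, and put $S_n=\sqrt{m/n}\sum_ju(X_j)$. By (6), $\mathbb ES_n^2\le1$.

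Fix $y$. The difference $g^y-g^0$ has constant sign and is bounded by one. Hence (6) gives
$$mP(g_1^y-u)^2\le|P^m(g^y-g^0)|\to0.$$
Apply Theorem 4.1 to $g^y$ with $s=2l$. Assumption 3.2 gives $\sqrt k\,\Omega\to0$, and $\sqrt k\,m\sqrt s/n=\sqrt{2l/k}\to0$. With Assumption 3.1, we obtain
$$\max_{|B|=n-2l}\big|\sqrt k\,(U_B(g^y)-\alpha)-S_n-fy\big|\stackrel p\to0.\tag{7}$$
By monotonicity, (7) holds uniformly for $y$ in compact sets.

Now $\rho_n(q_B(X)-\theta_n)\le y$ if and only if $U_B(g^y)\ge\alpha$. Since $S_n$ is tight, we may use (7) at $y=-S_n/f\pm\eta$ for any $\eta>0$. This gives
$$\max_{|B|=n-2l}\big|\rho_n(q_B(X)-\theta_n)+S_n/f\big|\stackrel p\to0.$$
The left side depends only on the clean sample, so Lemma 2.1 proves (2) uniformly over contaminations. At level $\alpha+x/\sqrt k$ the same argument replaces $-S_n/f$ by $(x-S_n)/f$, which proves Remark 3.4.

(i) Let $\lambda\in\mathbb R^d$. Symmetrization does not increase variance, so (6) gives
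$$\lambda^\top\Sigma_n\lambda\le\operatorname{Var}\sum_i\frac{\lambda_i\mathbf 1\{Z_{m,i}\le\theta_{n,i}\}}{f_i(\xi_i)}\longrightarrow\lambda^\top\Sigma_\alpha\lambda.$$
The summands $\psi_n(X_j)/\sqrt n$ are centred and uniformly $O(k^{-1/2})$. The Lindeberg theorem therefore applies along every subsequence on which $\Sigma_n$ converges.

(ii) We first show that $mP(|u|>\eta)\to0$ for each $\eta>0$. Otherwise, along a subsequence, one of the sets $E=\{u>\eta\}$ and $E=\{u<-\eta\}$ satisfies $mP(E)\ge c>0$. Choose $c'>0$ so that $\varepsilon=c'\sqrt k/n\le2l/n$ for large $n$. Since $m\varepsilon=c'/\sqrt k\to0$, eventually $\varepsilon\le P(E)$. With $P_E=P(\cdot\mid E)$, the measure $Q=(P-\varepsilon P_E)/(1-\varepsilon)$ then belongs to $\mathcal Q_n$. The Hoeffding decomposition gives
$$|Q^mg^0-P^mg^0|=\Big|\sum_{r\ge1}\binom mr\Big(\frac{-\varepsilon}{1-\varepsilon}\Big)^rP_E^rg_r^0\Big|\ge\frac{c'\eta}{\sqrt k}-O(1/k).$$
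This contradicts Assumption 3.2.

Since $|u|\le1$, the sum $V_n=\sum_{j\le m}u(X_j)$ satisfies the Lindeberg condition. Pass to a subsequence on which $\mathbb EV_n^2\to v^2>0$, so that $V_n\stackrel d\to N(0,v^2)$. We finish as in the $2/\pi$ theorem of Khot et al. (2007). Because $0\le g^0\le1$, for every $z$,
$$\mathbb EV_n^2=\mathbb E[g^0V_n]\le\mathbb E(V_n-z)_++zP^mg^0.$$
Take $z=v\Phi^{-1}(1-\alpha)$. By uniform integrability and $P^mg^0\to\alpha$, the limit is $v^2\le v\phi(\Phi^{-1}(\alpha))$. As $P\psi_n^2=\mathbb EV_n^2/f^2$, the claim follows.

(iii) Let $\sigma^2=P\psi^2$ and $W_m=m^{-1/2}\sum_{j\le m}\psi(X_j)$, so that $Y\sim N(0,\sigma^2)$. Given $\eta>0$, choose a bounded smooth $\chi$, with compactly supported derivative, such that $\|\chi(Y)-\mathbf 1\{Y\le\xi\}\|_2\le\eta$. Asymptotic linearity and Jensen's inequality give $\limsup\|g^0-\chi(W_m)\|_2\le\eta$. If $u_\chi$ is the first projection of $\chi(W_m)$, then (6) gives $\limsup\sqrt m\|u-u_\chi\|_2\le\eta$.

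With $W'=W_m-\psi(X_1)/\sqrt m$, we have
$$\sqrt m\,u_\chi(x)=\sqrt m\,\mathbb E\big[\chi(W'+\psi(x)/\sqrt m)-\chi(W'+\psi(X_1)/\sqrt m)\big]\to\psi(x)\,\mathbb E\chi'(Y).$$
The left side is dominated by $\|\chi'\|_\infty(|\psi(x)|+P|\psi|)$, so the convergence also holds in $L^2(P)$. Finally, $\mathbb E\chi'(Y)=\mathbb E[Y\chi(Y)]/\sigma^2$ is within $\eta/\sigma$ of $\mathbb E[Y\mathbf 1\{Y\le\xi\}]/\sigma^2=-f$. Thus $\limsup\|\sqrt m\,u+f\psi\|_2\le2\eta$ for every $\eta>0$, and $\psi_n\to\psi$. The last assertion follows from (2). ∎

### Proofs of Section 3.2

*Proof of Theorem 3.7.* By monotonicity, Assumption 3.5 holds uniformly for $y$ in compact sets. Take $Q_n\in\mathcal Q_n$ and let $t_n=\rho_n(\theta_i(Q_n)-\theta_{0,i})$. If $t_n\to0$, then $G_{n,i}(Q_n,y)\to f_i(0)y$ for every $y$. If $|t_n|\ge c>0$ along a subsequence, monotonicity gives $\liminf|G_{n,i}(Q_n,0)|\ge cf_i(0)$ along it. This proves the equivalence.

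Now let $\hat T_n$ be $l$-stable, and take any $Q_n\in\mathcal Q_n$. Put
$$\eta=\min\{1,(k/l)^{1/4}l^{-1/2}\},\qquad Q_n'=(1-\eta)Q_n+\eta P\in\mathcal Q_n.$$
Couple samples from $P$ and $Q_n'$ maximally, independently in each coordinate. The number of disagreements has mean and variance at most $2l(1-\eta)$. By Chebyshev's inequality, it exceeds $2l$ with probability at most $\sqrt{l/k}\to0$.

When there are at most $2l$ disagreements, contaminate both samples to a common sample that is within $l$ places of each. Otherwise leave them unchanged. The two values of $\hat T_n$ then agree with probability tending to one. Both have limit $\mathcal L$, under the respective centrings $\theta_0$ and $\theta(Q_n')$. Tightness makes $\rho_n(\theta(Q_n')-\theta_0)$ bounded. No probability law is invariant under a nonzero translation, so this sequence tends to zero.

By the first paragraph, $G_{n,i}(Q_n',y)\to f_i(0)y$. The total variation bound for product measures gives
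$$|G_{n,i}(Q_n,y)-G_{n,i}(Q_n',y)|\le\sqrt k\,m\eta\,\frac{2l}n\le2(l/k)^{1/4}\to0.$$
Since $Q_n$ was arbitrary, Assumption 3.2 holds. ∎

### Proofs of Section 3.3

We use the following consequence of Chen and Shao (2007, Theorem 2.1). Let $w_j=w_j(X_j)$ be independent and centred, with $\sum_j\mathbb Ew_j^2=1$, and let $W=\sum_jw_j$. Let $D$ and $D_j$ be functions of the observations, with $D_j$ not depending on $X_j$. Then, for an absolute constant $C$,
$$\sup_z|\mathbb P(W+D\le z)-\Phi(z)|\le C\sum_j\mathbb E|w_j|^3+\mathbb E|WD|+\sum_j\mathbb E|w_j(D-D_j)|.\tag{8}$$

*Proof of Proposition 3.10.* Fix a coordinate. Since $l=o(k)$, for large $n$ every $Q\in\mathcal Q_n$ satisfies $Q^m\le(1-2l/n)^{-m}P^m\le2P^m$. The three bounds in Assumption 3.9 therefore hold under $Q^m$, up to a factor of two. Moreover, $Q|\psi|^3$ is bounded and $\sigma_Q^2=\operatorname{Var}_Q\psi\to P\psi^2$, uniformly in $Q$.

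Apply (8) under $Q^m$ with $w_j=(\psi(X_j)-Q\psi)/(\sigma_Q\sqrt m)$, $D=\Delta/\sigma_Q$ and $D_j=\Delta_j/\sigma_Q$. By Cauchy–Schwarz, the right side is $O(\delta_m)$. Including $R_m$ costs another $O(\delta_m)$, because $\Phi$ is Lipschitz. Hence
$$\sup_{Q\in\mathcal Q_n}\sup_z\big|Q^m\big(\sqrt m(Z_m-\theta_0-Q\psi)\le z\big)-\Phi(z/\sigma_Q)\big|=O(\delta_m).$$
Assumption 3.9 also makes $Z_n$ asymptotically linear. Taking $z=y/\sqrt k$ now proves Assumption 3.5. Here (4) is (3), so Theorems 3.7 and 3.3(iii) give the two limits. ∎

*Proof of Corollary 3.11.* The choice of $m$ gives $l/k\asymp(l/\sqrt n)^{1/2}\to0$ and $k/m\asymp l/\sqrt n\to0$. Hence Proposition 3.10 applies.

Under (5), $\theta(Q)$ and $\theta_0+Q\psi$ differ by $o(n^{-1/2})$, uniformly on $\mathcal Q_n$. Since Assumption 3.5 is locally uniform in $y$, it holds for $\theta(Q)$ as well. Necessity then follows from Theorem 3.7.

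Every $Q\in\mathcal Q(\varepsilon)$ has the form $(1-a)P/(1-\varepsilon)$, with $0\le a\le1$ and $Pa=\varepsilon$. Thus $|Q\psi|\le P(a|\psi|)/(1-\varepsilon)$. In the first case of the table,
$$P(a|\psi|)\le\varepsilon^{1-1/p}\{P(a|\psi|^p)\}^{1/p}=o(\varepsilon^{1-1/p}),$$
uniformly in $a$. In the second case, Jensen's inequality for the probability measure $aP/\varepsilon$ gives $O(\varepsilon\log^{1/b}(1/\varepsilon))$. In the third case the bound is $O(\varepsilon)$. Substitution in (4) gives the table. ∎

### Proofs of Section 3.4

*Proof of Proposition 3.16.* Fix a coordinate. The permuted clean sample is i.i.d., and the first $2m$ observations are uncontaminated with probability at least $1-2l/k$. Since $k=o(m)$, we have $nm^{-2}\to0$. We may therefore assume that $R_m=0$ on the clean versions of all the tuples used.

The clean value of $y_j$ is then $c+\psi(X_j)+e_j$. Here $c$ depends only on $X_1,\dots,X_{m-1}$, and
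$$e_j=\sqrt m\,\big\{\Delta(X_1,\dots,X_{m-1},X_j)-\mathbb E[\Delta\mid X_1,\dots,X_{m-1}]\big\}.$$
The $e_j$ are centred and uncorrelated, with $\mathbb Ee_j^2\le m\mathbb E(\Delta-\Delta_m)^2\le\delta_m^2$. The first two terms of $T_n'$ thus sum to
$$\theta_0-c+O_p(\delta_m/\sqrt m)=\theta_0-c+o_p(n^{-1/2}).$$

Let $A$ range over sets of $2l$ indices. Cauchy–Schwarz gives $\mathbb E\max_A|\sum_{j\in A}e_j|\le\sqrt{2ln}\,\delta_m=o(\sqrt n)$. Inequality (15) below, applied to $\pm\psi$ with $s=2l$, gives
$$\mathbb E\max_A\Big|\sum_{j\in A}\psi(X_j)-\frac{2l}n\sum_{j\le n}\psi(X_j)\Big|\le2n\,\omega(2l/n)=o(\sqrt n).$$
Also, $\sum_{j>m}e_j$ and $\sum_{j\le m}\psi(X_j)$ are $o_p(\sqrt n)$. Lemma 2.1 for averages now gives $\bar y_{\rm trim}=c+n^{-1}\sum_{j\le n}\psi(X_j)+o_p(n^{-1/2})$. Adding the two expansions proves the result. ∎

### Proofs of Section 4

In these proofs $C$ denotes an absolute constant that may change from line to line. We use two standard comparisons (Ledoux and Talagrand, 1991). First, the expected supremum of a Rademacher process is at most a constant times that of the corresponding Gaussian process. Second, by the Sudakov–Fernique inequality, increasing the $L^2$ increments of a centred Gaussian process does not decrease its expected supremum.

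*Proof of Lemma 4.2.* Let $K^\pm(z)=\#\{i:v_i^\pm>z\}$ and $K=K^++K^-$. These functions are nonincreasing and right-continuous, and $K$ does not depend on the exchanges. For $M\ge1$ define
$$D_M=\sup\Big\{\Big|\int_z^b(K^+-K^-)\Big|:\ v\in\mathcal V,\ z\in[-b,b],\ K(z)\le M\Big\}.$$
The integral is a Rademacher sum with coefficients $(v_i-z)_+-(v_{n+i}-z)_+$, and it vanishes at $z=b$.

For two admissible pairs $(v,z)$ and $(v',z')$, at most $2M$ indices satisfy $v_i>z$ or $v_i'>z'$. The squared distance between their coefficient vectors is therefore at most $4|v-v'|^2+8M(z-z')^2$. Let $\zeta_0$ be a further independent standard normal variable. Comparison with the process $2\langle\zeta,v\rangle+\sqrt{8M}\,\zeta_0z$ gives
$$\mathbb ED_M\le C\big(w(\mathcal V)+b\sqrt M\big).\tag{9}$$

Next,
$$\tau(v^+)-\tau(v^-)=\int_{-b}^b\big[\min(K^+,s)-\min(K^-,s)\big]\,dz.$$
The integrand is nonpositive where $K^-\ge s$. Split the rest of $[-b,b]$ into the intervals
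$$E_0=\{K^-<s,\ K\le4s\},\qquad E_j=\{K^-<s,\ 2^{j+1}s<K\le2^{j+2}s\}\quad(j\ge1).$$
On $E_0$ the integrand is at most $K^+-K^-$. On $E_j$ with $j\ge1$ it is at most $s$, while $K^+-K^-=K-2K^-\ge2^js$. So for every $j\ge0$ the integrand on $E_j$ is at most $2^{-j}(K^+-K^-)$.

At both endpoints of a nonempty $E_j$ we have $K\le2^{j+2}s$. It follows that
$$\sup_{v\in\mathcal V}\big(\tau(v^+)-\tau(v^-)\big)_+\le\sum_{j\ge0}2^{1-j}D_{2^{j+2}s}.$$
Taking expectations and using (9) completes the proof. ∎

*Proof of Theorem 4.1.* Put $N=n-s$ and $p=m/N$. Then $ps\le1/9$ and $p\le2m/n$. Let $c_r=\binom mr/\binom Nr\le p^r$ and $e_r=(-1)^rc_rg_r$ for $0\le r\le m$. All terms of degree greater than $m$ are taken to be zero. We have $|e_r|\le(2p)^r$, and (6) gives
$$\binom nrc_r^2\sigma_r^2\le c_r\frac{\binom nr}{\binom Nr}\le p^r\exp\Big(\frac{sm}{N-m}\Big)\le2p^r\qquad(1\le r\le m).\tag{10}$$

*Step 1: isolating the deleted observations.* Let $A\subset[n]$ with $|A|=s$. The Hoeffding decomposition gives
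$$U_{[n]\setminus A}(g)=\sum_{J\subset[n]}c_{|J|}g_{|J|}(X_J)\mathbf 1\{J\cap A=\emptyset\}.$$
Insert $\mathbf 1\{J\cap A=\emptyset\}=\sum_{I\subset J\cap A}(-1)^{|I|}$ to obtain
$$U_{[n]\setminus A}(g)=M(A)+p\sum_{j=1}^ng_1(X_j)+\sum_{I\subset A}(-1)^{|I|}\Lambda_I,$$
where
$$M(A)=\sum_{I\subset A}e_{|I|}(X_I),\qquad\Lambda_I=\sum_{\substack{I\subsetneq J\subset[n]\\|J|\ge2}}c_{|J|}g_{|J|}(X_J).$$
By Cauchy–Schwarz, for every $A$,
$$\Big(\sum_{I\subset A}|\Lambda_I|\Big)^2\le(1+1/s)^s\sum_{I\subset[n]}s^{|I|}\Lambda_I^2.$$
The right side does not depend on $A$. By orthogonality and (10), its expectation is at most
$$C\sum_{r\ge2}p^r\{(1+s)^r-s^r\}\le Cp\sum_{r\ge2}r(2ps)^{r-1}\le Cp^2s.$$
Moreover, $(p-m/n)\sum_jg_1(X_j)$ has second moment at most $(ps/n)^2n/m\le p^2s$. Hence
$$\mathbb E\max_{|A|=s}\big|U_{[n]\setminus A}(g)-L-(M(A)-P^mg)\big|\le Cp\sqrt s.\tag{11}$$

*Step 2: interpolation between sample and population.* Let $\mathcal N$ be the convex set of measures $0\le\nu\le nP$ of total mass $s$. For $t\in[0,1]$, a finite measure $\mu$, $\nu\in\mathcal N$ and $|A|\le s$, define
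$$\Psi_A(t,\mu)=\sum_{I\subset A}\sum_{j\ge0}\frac{t^{|I|}}{j!}\int e_{|I|+j}(X_I,y)\,\mu^j(dy),$$
$$u_{A,t,\nu}(x)=\sum_{I\subset A}\sum_{j\ge0}\frac{t^{|I|}(1-t)^j}{j!}\int e_{|I|+j+1}(x,X_I,y)\,\nu^j(dy).$$
Both sums are finite, and
$$|u_{A,t,\nu}|\le2p(1+2pt)^s\exp\{2p(1-t)s\}\le3p.\tag{12}$$
Fix $A$ with $|A|=s$, and let $h(t)=\sup_{\nu\in\mathcal N}\Psi_A(t,(1-t)\nu)$. Then $h(1)=M(A)$.

To bound $h(0)$, take $\nu\in\mathcal N$ and put $Q=(nP-\nu)/N\in\mathcal Q(s/n)$. Since $g_j$ integrates to zero under $P$ in each variable,
$$Q^mg=\sum_j\binom mj(-N)^{-j}\nu^jg_j=\sum_j\frac{N(N-1)\cdots(N-j+1)}{N^j}\,\frac{\nu^je_j}{j!}.$$
The first ratio in the last sum is within $j(j-1)/(2N)$ of one, and $|\nu^je_j|\le(2ps)^j$. Thus $|Q^mg-\Psi_A(0,\nu)|\le1/N\le p$, and
$$h(0)\le P^mg+\Omega+p.\tag{13}$$

Now let $\nu,\nu'\in\mathcal N$. The polynomial $\eta\mapsto\Psi_A(t-\eta,(1-t)\nu+\eta\nu')$ has derivative
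$$\nu'u_{A,t,\nu}-\sum_{i\in A}u_{A\setminus\{i\},t,\nu}(X_i)$$
at zero. Its second derivative on $[0,t]$ is bounded by a number $K_0$ that depends only on $n,m,s$. Define
$$W=\sup_{|A|=s,\ t,\ \nu}\Big\{\sum_{i\in A}u_{A\setminus\{i\},t,\nu}(X_i)-\sup_{\nu'\in\mathcal N}\nu'u_{A,t,\nu}\Big\}.$$
These suprema are measurable, because $\mathcal N$ is separable in total variation and the expressions are continuous.

By convexity, $(1-t)\nu+\eta\nu'\in(1-t+\eta)\mathcal N$. Apply Taylor's formula, and take the supremum first over $\nu'$ and then over $\nu$. This gives
$$h(t-\eta)\ge h(t)-\eta W-K_0\eta^2\qquad(0\le\eta\le t).$$
Summing over a partition of $[0,1]$ whose mesh tends to zero gives $h(1)\le h(0)+W$. By (13),
$$\max_{|A|=s}M(A)-P^mg\le\Omega+p+W.\tag{14}$$
It remains to show that $\mathbb EW_+\le Cp\sqrt s$.

*Step 3: symmetrization.* For any fixed $u\in L^1(P)$,
$$\mathbb E\,\tau\big(u(X_1),\dots,u(X_n)\big)\le\sup_{\nu'\in\mathcal N}\nu'u.\tag{15}$$
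To see this, select the $s$ observations with the largest values of $u$, breaking ties by index. Their expected counting measure has mass $s$ and is at most $nP$, so it belongs to $\mathcal N$.

Extend the sample to i.i.d. observations $X_1,\dots,X_{2n}$. Let $\mathcal V$ consist of all vectors
$$v=\big(u_{A\setminus\{i\},t,\nu}(X_i)\big)_{i\le2n},\qquad A\subset[2n],\ |A|=s,\ t\in[0,1],\ \nu\in\mathcal N.$$
Suppose that $A\subset[n]$. Then $\sum_{i\in A}v_i\le\tau(v_1,\dots,v_n)$, and $v_i=u_{A,t,\nu}(X_i)$ for $i>n$. The function $u_{A,t,\nu}$ depends only on the first $n$ observations. Applying (15) conditionally on them, and then Jensen's inequality, gives
$$\mathbb EW_+\le\mathbb E\sup_{v\in\mathcal V}\big(\tau(v_1,\dots,v_n)-\tau(v_{n+1},\dots,v_{2n})\big)_+.$$
Because $A$ ranges over all $s$-subsets of $[2n]$, permuting the observations simply permutes the coordinates of $\mathcal V$. By exchangeability, we may therefore introduce the random exchanges of Lemma 4.2 without changing the expectation. Applying that lemma conditionally on the $2n$ observations, with (12), gives
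$$\mathbb EW_+\le C\big(\mathbb Ew(\mathcal V)+p\sqrt s\big).\tag{16}$$

*Step 4: the Gaussian width.* For $I\subset[2n]$ and $j\ge0$, put
$$\Gamma_{I,j}(y)=\sum_{i\in[2n]\setminus I}\zeta_i\,e_{|I|+j+1}(X_i,X_I,y),\qquad y\in\mathcal S^j.$$
Then
$$\langle\zeta,v\rangle=\sum_{I\subset A}\sum_{j\ge0}\frac{t^{|I|}(1-t)^j}{j!}\,\nu^j\Gamma_{I,j}.$$
The term with $I=\emptyset$ and $j=0$ is the same for every $v$ and has mean zero. It does not contribute to $w(\mathcal V)$.

The density $d\nu/dP$ is at most $n$ and has integral $s$, so its squared $L^2(P)$ norm is at most $ns$. Thus $|\nu^j\Gamma_{I,j}|\le(ns)^{j/2}\|\Gamma_{I,j}\|$, where the norm is that of $L^2(P^j)$. If $|I|=a$ and $r=a+j+1$, then $\mathbb E\|\Gamma_{I,j}\|^2\le2nc_r^2\sigma_r^2$. By Cauchy–Schwarz,
$$\mathbb E\max_{|A|=s}\sum_{\substack{I\subset A\\|I|=a}}\|\Gamma_{I,j}\|\le\Big\{\binom sa\binom{2n}a2n\Big\}^{1/2}c_r\sigma_r\le\frac{(2ns)^{a/2}}{a!}\sqrt{2n}\,c_r\sigma_r.$$
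Since $r\le m\le n/2$, inequality (10) gives $c_r^2\sigma_r^2\le2\,r!\,(2p/n)^r$. Summing over $a+j=r-1$ by the binomial theorem, we obtain
$$\mathbb Ew(\mathcal V)\le\sum_{r=2}^m\frac{(3\sqrt{ns})^{r-1}}{(r-1)!}\sqrt{2n}\,c_r\sigma_r\le C\sqrt p\sum_{r\ge2}\frac{\sqrt{r!}}{(r-1)!}(18ps)^{(r-1)/2}\le Cp\sqrt s.$$
The last inequality uses $18ps\le2$.

Together with (14) and (16), this proves
$$\mathbb E\Big(\max_{|A|=s}M(A)-P^mg-\Omega\Big)_+\le Cp\sqrt s.$$
Replacing $g$ by $1-g$ replaces $M(A)$ by $1-M(A)$ and leaves $\Omega$ unchanged. This gives the corresponding bound for $P^mg-\min_AM(A)$. The two bounds and (11) prove the theorem. ∎

## References

Bei, X. and W. Wu (2026). The optimizer's windfall: bounding hindsight gain under random restrictions. arXiv:2611.03468.

Bender, I. and R. Krauthgamer (2026). Optimal sample complexity for Max-Cut. arXiv:2611.03205.

Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* 113, 385–402.

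Bickel, P. J. (1975). One-step Huber estimates in the linear model. *J. Amer. Statist. Assoc.* 70, 428–434.

Blanc, G. and G. Valiant (2024). Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.

Chen, L. H. Y. and Q.-M. Shao (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* 13, 581–599.

de Juan, X. and S. Mazuelas (2025). On the optimality of the median-of-means estimator under adversarial contamination. arXiv:2510.07867.

Donoho, D. L. and R. C. Liu (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* 16, 552–586.

Khot, S., G. Kindler, E. Mossel and R. O'Donnell (2007). Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.* 37, 319–357.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces.* Springer.

Linder, E., S. Raskhodnikova, A. Smith and T. Steinke (2025). Privately evaluating untrusted black-box functions. arXiv:2503.19268.

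Lugosi, G. and S. Mendelson (2021). Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.* 49, 393–410.

Minsker, S. (2019). Distributed statistical estimation and rates of convergence in normal approximation. *Electron. J. Stat.* 13, 5213–5252. Preprint with N. Strawn, arXiv:1704.02658.

Minsker, S. (2020). Asymptotic normality of robust risk minimizers. arXiv:2004.02328.

Minsker, S. (2022). U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. arXiv:2202.11842.

Minsker, S. (2023). Efficient median of means estimator. arXiv:2305.18681.

Oliveira, R. I., P. Orenstein and Z. F. Rico (2025). Finite-sample properties of the trimmed mean. arXiv:2501.03694.

Passeggeri, R. and N. Reid (2022). A universal robustification procedure. arXiv:2206.06998.

Resende, L. (2024). Robust high-dimensional Gaussian and bootstrap approximations for trimmed sample means. arXiv:2410.22085.

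Rieder, H. (1994). *Robust Asymptotic Statistics.* Springer.

Steinhardt, J., M. Charikar and G. Valiant (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. *Innovations in Theoretical Computer Science.*

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.
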